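\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}

\title{\textbf{One Kerr Mode with Static, Lossless Feedback\\
Approximates the Ideal Kerr Gate and,\\ with Helper Photons, Any Quantum Circuit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kerr resonator does not apply the textbook Kerr unitary to a travelling pulse,
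because it entangles the frequencies of the photons. The remedies known to reach
unit fidelity use a growing number of nonlinear sites or time-dependent control.
We prove that static linear feedback can replace both. The device is a single Kerr
mode in a lossless, passive, time-independent linear network, and the pulse shapes
are designed together with the network. Up to the linear dispersion of the device,
it applies the Kerr unitary of any fixed phase to a pulse of at most $n$ photons,
with error $\eps$, using $\mathrm{poly}(n/\eps)$ linear resonators. For two photons
$O(\log^2(1/\eps))$ resonators suffice, whereas the sign gate has an error floor
without feedback. The same kind of device executes any quantum circuit with
polynomial overhead, given single photons and helper photons that it returns
unchanged. For qubits in separate frequency bands, helpers are necessary. At
quasi-polynomial overhead, coherent light at the input and one homodyne mean at the
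output suffice to compute the acceptance probability of any circuit. Such Kerr
reservoirs therefore have no polynomial-size classical emulation unless BQP has
quasi-polynomial-size classical circuits. Two mechanisms are responsible. A
power-law memory makes the two-photon scattering phase independent of energy, and
mismatched delays make chosen pairs of photons meet once, at chosen times, without
a switch. The results are asymptotic, the polynomials have large degree, and loss
is not treated.
\end{abstract}

\tableofcontents

\section{Introduction}

Linear optical elements are plentiful and strong nonlinear ones are scarce. It is
therefore natural to send light through one nonlinear element many times.
Soh~\cite{soh} proposed such an architecture for quantum reservoir computing, a
Kerr microring followed by a coupled-resonator delay line, and argued that repeated
passes can stand in for parallel hardware. That work compares Volterra kernels with
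those of a Gaussian reservoir. Its numerical model applies a single-mode Kerr
Hamiltonian to discrete modes once per time step, and it claims no advantage over
classical computation. Here we ask how far the idea goes in continuous time. Can one
Kerr mode, with nothing around it but fixed linear optics, do the work of an ideal
nonlinear gate, or of a whole circuit of them? For lossless devices and suitably
shaped pulses, it can.

\paragraph{Why a bare Kerr resonator is not a gate.}
Two photons that meet in a resonator conserve their total energy but not their
individual energies. They leave with entangled spectra, and with a phase that
depends on the total energy. Narrowing the spectrum does not help, since the
photons then seldom meet. Multimode obstructions to Kerr gates have been studied
since the work of Shapiro and Gea-Banacloche~\cite{shapiro,gea,xu}.

\paragraph{Why a power-law memory makes it one.}
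Feedback changes the density of states at the Kerr mode. If this density is a power
law, the scattering phase becomes independent of energy near the band edge, and the
exponent sets its value. If the pulse spectrum is the matching gamma distribution,
then at each total energy the photon pair is already in the state into which the
Kerr mode scatters. The pair acquires a phase and keeps its shape.

\paragraph{Why a static loop can keep a schedule.}
A photon cannot be switched into a static loop. It leaks in over many round trips,
and meanwhile visits the Kerr mode with partial amplitude. These visits are harmless
as long as the photon is alone. We give each frequency band its own delays, and
choose them like the scales of a vernier. Two bands then coincide at most once, at a
moment when both photons are fully loaded, and three bands never coincide.

\paragraph{The catch: many linear resonators and tailored pulses.}
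We count every resonator of the feedback arm. The count is polylogarithmic for the
two-photon gate (Theorem~\ref{thm:two}). It is polynomial for the multiphoton gate
and for circuits (Theorems~\ref{thm:kerr} and~\ref{thm:circuit}), and
quasi-polynomial for a laser-driven reservoir (Theorem~\ref{thm:laser}). The gates
act on particular pulse shapes, which in general are frequency combs.

\paragraph{Relation to prior work.}
Passive two-photon gates approach unit fidelity when the number of nonlinear sites
grows~\cite{brod,bcg,combes,schrinski}. Brod and Combes fit an infidelity that
decays as the power $-1.61$ of that number. Other schemes rely on dynamic
couplings~\cite{heuck}, or reuse one emitter with a temporal trap between
passes~\cite{pettersson}. Closest to our work, Tian and Chen~\cite{tian} attach one
two-level emitter to a static chain of cavities. By numerical optimization they
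reach a two-photon gate fidelity of $0.991$ with four cavities. Our chain has the
same geometry. We know of no earlier proof that the error can be made to vanish with
one static Kerr mode, even for two identical photons.

On the computational side, multiparticle scattering is universal when every site
interacts~\cite{cgw}. For time-independent fermionic impurities, Pham and
Santos~\cite{pham} proved universality with a growing impurity. Arunachalam et
al.~\cite{arunachalam} achieved it with 24 interacting modes, by scattering wave
packets that carry the program. A BQP-completeness result for a 12-mode bosonic
impurity with three-wave mixing appears in~\cite{impurity}. Our impurity is one mode
with the single term $a^{\dagger2}a^2$. Delayed Kerr feedback as a reservoir is also
studied in~\cite{jiang}.

Several ingredients are borrowed. Constant phase shifts are familiar from
scale-invariant scattering, and the property of gamma laws that we use is the one
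characterized by Lukacs~\cite{lukacs}. Unequal channel spacing against
intermodulation goes back to Babcock~\cite{babcock}. We use the standard reduction
to real gates~\cite{rudolph}, and a selection step similar in spirit to
single-photon extraction~\cite{rosenblum}.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:lemmas} gives two
general lemmas. Section~\ref{sec:two} treats two photons. Section~\ref{sec:main}
proves the main theorem and Section~\ref{sec:cap} derives its consequences.
Section~\ref{sec:limit} proves a limitation.

\section{Setup and standing hypotheses}\label{sec:setup}

\begin{hypothesis}[Static passive feedback]\label{H1}
The linear network is lossless, time independent and photon-number conserving. It
has one input--output port and no bound states.
\end{hypothesis}

\begin{hypothesis}[One Kerr mode]\label{H2}
The only nonlinear term is $\frac\chi2a^{\dagger2}a^2$, where $a$ is one mode of
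the network and $\chi>0$.
\end{hypothesis}

\paragraph{Profile and dynamics.}
In the spectral representation, a one-photon state is a function in
$L^2(\R,d\omega)$ and the linear Hamiltonian is multiplication by $\omega$. A
\emph{pulse} is a unit vector. The Kerr mode is a unit vector $g$, the
\emph{profile}, and $|g|^2$ is its density of states. Multiplying $g$ and all pulses
by one unimodular function changes nothing. Rescaling frequency changes $\chi$, so
we may fix its value as convenient.

Write $f_t=e^{i\omega t}f$. In the time domain this is translation by $t$. In the
interaction picture the $n$-photon Hamiltonian is
\begin{equation}\label{eq:V}
V(t)=\tfrac\chi2\,a^\dagger(g_t)^2a(g_t)^2=\chi\sum_{j<k}P_t^{(j)}P_t^{(k)},
\qquad P_t=\proj{g_t}.
\end{equation}
Its propagator is denoted $U(t,t')$.

\begin{definition}[Implementation]\label{def:impl}
Let $W$ be a unitary on a subspace of Fock space, the code space. A network
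\emph{implements $W$ with error $\eps$ in time $T$} if
$\|U(t,-t')\Psi-W\Psi\|\le\eps$ for all unit code vectors $\Psi$ and all
$t,t'\ge T$.
\end{definition}

Thus, on input $\Psi$, the device emits what the linear network would emit on input
$W\Psi$. As in~\cite{brod}, the single-photon dispersion is factored out. The
infidelity is at most $\eps^2$.

\paragraph{Hardware.}
A \emph{chain of length $N$ and bandwidth $J$} has the Hamiltonian
\[
H=\frac\chi2a_0^{\dagger2}a_0^2+\sum_{k\ge0}\Big[\epsilon_ka_k^\dagger a_k
+J_k(a_k^\dagger a_{k+1}+a_{k+1}^\dagger a_k)\Big],
\]
with $|\epsilon_k|,J_k\le2J$ for all $k$, and $\epsilon_k=0$, $J_k=J$ for $k\ge N$.
The uniform part is the waveguide that carries the pulses in and out. The
\emph{cost} of an implementation is $\max(N,J/\chi,\chi T)$.

In Theorem~\ref{thm:two} we also use \emph{$N$-resonator networks}. These consist of
$N$ modes, one of them the Kerr mode, with arbitrary passive couplings to each other
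and Markovian couplings to one chiral waveguide. The case $N=1$ is the bare
resonator, for which $|g|^2$ is a Lorentzian.

Throughout, a phase $\phi\in(0,2\pi)$ is fixed, and
\[
\sigma=\phi/2\pi,\qquad \lambda=1-\sigma .
\]
Constants $C$, implied constants and degrees of polynomial bounds depend only on
$\phi$. Error parameters lie in $(0,\frac12)$.

\section{Two lemmas}\label{sec:lemmas}

Put $\Theta_T(g,p)=\int_{|t|>T}|\langle g_t,p\rangle|^2dt$.

\begin{lemma}[Stability]\label{lem:stab}
Consider states of at most $n$ photons, and profiles $g,g'$.
\begin{enumerate}[label=(\alph*)]
\item Replacing $g$ by $g'$ changes $U(t,t')$ by at most
$\chi n^2|t-t'|\,\|g-g'\|$.
\item Suppose all photons of the code space lie in the span of orthonormal pulses
$p_i$. For unit code vectors $\Psi$ and $t,t'\ge T$, the numbers
$\|U(t,-t')\Psi-W\Psi\|$ and $\|U(T,-T)\Psi-W\Psi\|$ differ by at most
$\chi n^2\sum_i\Theta_T(g,p_i)$.
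\item $\Theta_T(g',p)^{1/2}\le\Theta_T(g,p)^{1/2}
+\sqrt{2\pi}\,\|p\|_\infty\|g-g'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $n^2/2$ terms in \eqref{eq:V}, and each product of projectors
changes by at most $2\|g-g'\|$. Duhamel's formula gives (a). A unit code vector
satisfies $\|V(t)\Psi\|\le\chi n^2\sum_i|\langle g_t,p_i\rangle|^2$. Integrating
this over $[-t',-T]$ for $\Psi$, and over $[T,t]$ for $W\Psi$, gives (b). Part (c)
is Plancherel's theorem applied to $\overline{(g-g')}\,p$.
\end{proof}

\begin{lemma}[Realization by a chain]\label{lem:chain}
Let $A,J\ge1$. Let $g$ be a profile supported in $[-J,J]$ such that $|g|^2$ is
bounded by $A$ and $A$-Lipschitz. Some chain of bandwidth $J$ and length
$\mathrm{poly}(A,J,1/\zeta)$ has a profile $g'$ with $\|g-g'\|\le\zeta$.
\end{lemma}

\begin{proof}
On $[-2J,2J]$ let $w=\sqrt{4J^2-\omega^2}/(2\pi J^2)$, a probability density, and
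let $f=|g|^2/w+\xi$ with $\xi=\zeta^2/C$. Both $\max f$ and the Lipschitz constant
of $1/f$ are polynomially bounded. By Jackson's theorem there is a polynomial $Q$ of
polynomially bounded degree with $|Qf-1|\le\xi$. So $Q>0$, and the probability
density $\rho\propto w/Q$ satisfies $\|\rho-|g|^2\|_1=O(\xi)$.

By the Bernstein--Szeg\H{o} formula~\cite[Theorem~2.6]{szego}, the orthonormal
polynomials of $\rho$ of degree $k\ge\deg Q$ have the form
$\operatorname{Im}\big(e^{i(k+1)\theta}z(\theta)\big)/\sin\theta$, where
$\omega=2J\cos\theta$ and $z$ does not depend on $k$. They obey the recurrence of
the uniform chain. Hence the Jacobi matrix of $\rho$, which has norm $2J$, is a
chain of length at most $\deg Q+1$ whose site $0$ has spectral density $\rho$. Take
$g'=\sqrt\rho\,e^{i\arg g}$. Then $\|g-g'\|^2\le\|\rho-|g|^2\|_1$.
\end{proof}

\section{Two photons: separation from the Markovian mode}\label{sec:two}

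\paragraph{The scattering operator.}
For two photons the Hamiltonian is $\omega_1+\omega_2+\chi\proj{g\otimes g}$. This
is a rank-one perturbation, whose scattering theory is
explicit~\cite[Chapter~6]{yafaev}. Put $E=\omega_1+\omega_2$ and
\[
\mu=|g|^2*|g|^2,\qquad F(z)=\int\frac{\mu(E)\,dE}{E-z},\qquad
\mathcal K=\{f(E)\,g\otimes g:\ f\in L^2(\mu)\}.
\]
The strong limit $S=\lim_{t,t'\to\infty}U(t,-t')$ exists and is unitary. It is the
identity on $\mathcal K^\perp$, and on $\mathcal K$ it is multiplication by
\begin{equation}\label{eq:s}
s(E)=\frac{1+\chi F(E-i0)}{1+\chi F(E+i0)}.
\end{equation}
The projection onto $\mathcal K$ commutes with functions of $E$. Define the
\emph{gamma pulses}
\[
\gamma_\delta(\omega)=\bigg(\frac{\omega^{\sigma/2-1}e^{-\omega/\delta}}
{\Gamma(\sigma/2)\,\delta^{\sigma/2}}\bigg)^{1/2}\mathbf 1_{\omega>0}.
\]

\begin{theorem}[Two-photon gate]\label{thm:two}
Assume Hypotheses~\ref{H1} and~\ref{H2}.
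\begin{enumerate}[label=(\alph*)]
\item \textbf{(Power-law memory.)} For $g=\gamma_1$, $\chi=\lambda$ and
$0<\delta\le1$,
\[
\big\|(S-e^{i\phi})\,\gamma_\delta\otimes\gamma_\delta\big\|
\le14\,\delta^{2-\sigma}.
\]
\item \textbf{(Finite networks.)} For every $\chi>0$ and $\eps$ there are a pulse
and a network of $O(\log^2(1/\eps))$ resonators that implements
$\operatorname{diag}(1,1,e^{i\phi})$, with error $\eps$, on the states of $0$, $1$
and $2$ photons in that pulse.
\item \textbf{(Markovian floor.)} For the bare resonator, with any linewidth and
any $\chi>0$, every pulse $p$ satisfies $\|(S+1)\,p\otimes p\|>1/100$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Here $\mu(E)=E^{\sigma-1}e^{-E}/\Gamma(\sigma)$. Moreover
\[
\gamma_\delta\otimes\gamma_\delta
=\delta^{-\sigma/2}e^{-(1/\delta-1)E/2}\,\gamma_1\otimes\gamma_1\in\mathcal K,
\]
and in this state $E/\delta$ has density $\mu$. For $x>0$ we have
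$F(-x)=\int_0^\infty e^{-xt}(1+t)^{-\sigma}dt$. Substituting $u=1+t$ and continuing
analytically gives
\[
F(z)=e^{-z}\Big[\Gamma(1-\sigma)(-z)^{\sigma-1}-\int_0^1u^{-\sigma}e^{zu}du\Big].
\]
Since $1/\lambda=\int_0^1u^{-\sigma}du$, for $E>0$ this yields
\begin{gather*}
1+\lambda F(E\pm i0)=\lambda\,\Gamma(1-\sigma)\,e^{-E}E^{\sigma-1}
\big[e^{\pm i\pi\lambda}+r(E)\big],\\
r(E)=\frac{E^{1-\sigma}}{\Gamma(1-\sigma)}\int_0^1u^{-\sigma}(e^E-e^{Eu})\,du .
\end{gather*}
From $e^E-e^{Eu}\le Ee^E(1-u)$ we get
$0\le r\le E^{2-\sigma}e^E/\Gamma(3-\sigma)\le E^{2-\sigma}e^E$. Now
$e^{-2\pi i\lambda}=e^{i\phi}$ and $|e^{i\pi\lambda}+r|\ge\sin\pi\lambda$, so
\[
|s(E)-e^{i\phi}|=\frac{2r\sin\pi\lambda}{|e^{i\pi\lambda}+r|}\le2r .
\]
The left side is also at most $2$. Hence it is at most $2eE^{2-\sigma}$ for all
$E>0$. The squared error is therefore at most
$4e^2\delta^{4-2\sigma}\Gamma(4-\sigma)/\Gamma(\sigma)\le24e^2\delta^{4-2\sigma}$.
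\end{proof}

We need a version of (a) that holds in finite time and tolerates perturbations.

\begin{corollary}[Elementary collision]\label{cor:coll}
Let $\chi=\lambda$. For every $\eta$ there are a pulse $q$ and numbers
$R,1/\zeta\le\eta^{-C}$ such that every profile within $\zeta$ of $\gamma_1$
implements the phase $e^{i\phi}$ on $q\otimes q$ with error $\eta$ in time $R$. The
pulse $q$ and one such profile $h$ can be taken smooth, with support radius and
derivatives of orders $0$ to $4$ bounded by $\eta^{-C}$.
\end{corollary}

\begin{proof}
Let $\kappa_y$ be a standard smooth cutoff, equal to $1$ on $[y,1/y]$ and supported
in $[y/2,2/y]$. Then $\|(1-\kappa_y)\gamma_\delta\|^2\le C(y/\delta)^{\sigma/2}+y$.
Take $\delta=\eta$ and $q\propto\kappa_y\gamma_\delta$, where $y$ is a power of
$\eta$ such that $\|q-\gamma_\delta\|\le\eta$. For the profile $\gamma_1$, part (a)
and unitarity give $\|(S-e^{i\phi})q\otimes q\|=O(\eta)$.

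The derivative of $\gamma_1q$ has polynomially bounded $L^2$ norm. So
$\Theta_R(\gamma_1,q)\le\eta$ for some $R\le\eta^{-C}$. By
Lemma~\ref{lem:stab}(b), the error of $U(R,-R)$ is $O(\eta)$. Put
$\zeta=\eta/(R+\|q\|_\infty)$. By Lemma~\ref{lem:stab}(a) and (c), both this error
and $\Theta_R$ remain $O(\eta)$ for profiles within $\zeta$ of $\gamma_1$. Part (b)
of that lemma extends the bound to all $t,t'\ge R$. Take
$h\propto\kappa_{y'}\gamma_1$ with $y'$ a suitable power of $\zeta$, and finally
divide $\eta$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
The interaction vanishes on fewer than two photons. Appendix~\ref{app} constructs a
network of $O(\log^2(1/\zeta))$ resonators with a profile within $\zeta$ of
$\gamma_1$. Apply Corollary~\ref{cor:coll} and rescale frequency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(c)]
Choose the origin and unit of frequency so that
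$\rho:=|g|^2=\frac2\pi(1+4\omega^2)^{-1}$. Then
$\mu(E)=\frac1\pi(1+E^2)^{-1}$ and
\[
1+\chi F(E+i0)=\frac{D(E)+i\chi}{1+E^2},\qquad
D(E)=(E-\chi/2)^2-(\chi^2/4-1).
\]
Let $\mathcal A=\{E:|D(E)|\le\chi/100\}$. For $\chi\le3$ its length is at most
$2\sqrt{\chi/50}$. For $\chi\ge3$ its length is at most
$(\chi/25)/\sqrt{\chi^2/4-1}$. In both cases it is less than $1/2$.

Suppose that $\Psi=p\otimes p$ satisfies $\|(S+1)\Psi\|\le1/100$. Off $\mathcal A$
we have $|1+s|^2=4D^2/(D^2+\chi^2)\ge4/10001$, and $S+1=2$ on $\mathcal K^\perp$.
So in the state $\Psi$ the event $E\notin\mathcal A$ has probability less than
$0.26$. Also, the component of $\Psi$ in $\mathcal K^\perp$ has norm at most
$1/200$.

Next, $\rho(\omega)\rho(E-\omega)\le\rho(0)\rho(E/2)=\frac4\pi\mu(E)$. Hence in any
vector of $\mathcal K$ of norm at most one, the density of $\omega_1$ is at most
$4/\pi$. It follows that $\int_I|p|^2\le(\sqrt{2/\pi}+1/200)^2<0.65$ for every set
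$I$ of length at most $1/2$. The two frequencies are independent in $\Psi$, so
$E\in\mathcal A$ has probability at most $0.65$. The two probabilities sum to less
than one, a contradiction.
\end{proof}

\section{Main theorem}\label{sec:main}

We now let the same Kerr mode host many collisions. There are $K$ \emph{colours}
$c=1,\dots,K$, which will be frequency bands. Each colour is empty or holds one
photon with internal space $\C^d$, so the code space is
$\bigotimes_c(\C\oplus\C^d)$. A vector in $\C^d$ is \emph{flat} if all its
coordinates in a fixed basis have modulus $d^{-1/2}$.

\begin{definition}[Collision circuit]
A collision circuit is a sequence of blocks $e=1,2,\dots$. A block has two
\emph{sides}, which are nonempty sets of colours and are either disjoint or equal.
It assigns a flat vector $v_{e,c}$ to each of its colours. An unordered pair of
distinct colours \emph{collides} in the block if it has one member from each side.
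The block applies the commuting gates
\[
\exp\big(i\phi\,\proj{v_{e,c}}\otimes\proj{v_{e,c'}}\big),
\]
one for each colliding pair, where the projectors vanish on an empty colour. No pair
may collide in two blocks. The \emph{degree} $b$ is the largest number of blocks
that contain one colour.
\end{definition}

We may assume that every colour is in some block, by adding blocks with both sides
$\{c\}$.

\begin{theorem}[One Kerr mode executes a collision circuit]\label{thm:main}
For every $\chi>0$ and $\eps$, every collision circuit is implemented with error
$\eps$ by a chain satisfying Hypotheses~\ref{H1} and~\ref{H2}, at cost at most
$(bKd/\eps)^{Cb}$. Each colour is encoded in $d$ orthonormal pulses, and different
colours occupy disjoint frequency bands.
\end{theorem}

\subsection{The schedule}

Write $G^{[j]}$ for the translate by $j$ of a sequence $G$.

\begin{lemma}[Vernier schedule]\label{lem:vernier}
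For every collision circuit and every $\eta$ there are unit vectors
$G_c\in\ell^2(\Z)$, isometries $I_c:\C^d\to\ell^2(\Z)$, and distinct integers
$t_{cc'}$, one for each colliding pair, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item All supports and all $t_{cc'}$ lie in $[-M,M]$, where
$1\le M\le(bKd/\eta)^{Cb}$. Pairs in earlier blocks have smaller $t_{cc'}$.
\item Call $c$ \emph{bright} at $j$ if $I_c^\dagger G_c^{[j]}\ne0$. Two distinct
colours are both bright at $j$ only if they collide and $j=t_{cc'}$.
\item If $c$ and $c'$ collide in block $e$, then
$\|G_c^{[t_{cc'}]}-I_cv_{e,c}\|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Formal times.} We first use integer polynomials as times. Give each side of
each block two new variables $y,z$, using a single pair when the two sides are
equal. For a colour $c$ on that side put $\ell_{e,c}=y+cz$. Let $y'_{e,c},z'_{e,c}$
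be the variables of the opposite side. A pair that collides in block $e$ receives
the formal time $\ell_{e,c}\ell_{e,c'}$. Distinct pairs receive distinct formal
times, by unique factorization.

Give each colour one more variable $w_c$. Let $\Lambda_c$ be the lattice with basis
\[
\ell_{e,c}\,y'_{e,c}\quad(e\ni c),\qquad
\ell_{e,c}\,z'_{e,c}\quad(e\ni c),\qquad w_c .
\]
The \emph{weight} of an element is the sum of its coordinates of the first type. The
formal times that involve $c$ lie in $\Lambda_c$ and have weight one.

Conversely, let $c\ne c'$, and let $m\in\Lambda_c\cap\Lambda_{c'}$ have weight one
in $\Lambda_c$. It involves only variables of blocks that contain both colours. Its
part in such a block is $\ell_{e,c}u=\ell_{e,c'}u'$, where $u$ is a linear form in
$y'_{e,c},z'_{e,c}$. The forms $\ell_{e,c}$ and $\ell_{e,c'}$ are not proportional,
so $u=\kappa_e\ell_{e,c'}$ for a scalar $\kappa_e$. If $\kappa_e\ne0$, then $c'$ is
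on the side opposite to $c$, and the pair collides in $e$. This happens for at most
one $e$, and the weight is $\sum_e\kappa_e=1$. Therefore
\begin{equation}\label{eq:meet}
c\text{ and }c'\text{ collide, and }m\text{ is their formal time.}
\end{equation}

\emph{Sequences.} Fix a basis element $o_c$ of the first type. The elements of
weight zero form a lattice of rank at most $2b$. As its basis, take the other
elements of the first type minus $o_c$, the elements of the second type, and $w_c$.
Let $\B$ be the box of points with coordinates in $\{0,\dots,L-1\}$, where
$L=d\lceil2(K+1)/\eta^2\rceil$. For $x=0,\dots,d-1$ define a character $\psi_x$ of
$\Lambda_c$ by
\[
\psi_x(\ell_{e,c}y'_{e,c})=\sqrt d\,(v_{e,c})_x,\qquad
\psi_x(\ell_{e,c}z'_{e,c})=1,\qquad \psi_x(w_c)=e^{2\pi ix/d}.
\]
These values are unimodular because $v_{e,c}$ is flat. In $\ell^2(\Lambda_c)$ set
\[
I_c\ket x=|\B|^{-1/2}\,\overline{\psi_x}\,\mathbf 1_{o_c+\B},\qquad
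G_c=(d|\B|)^{-1/2}\sum_x\overline{\psi_x}\,\mathbf 1_{\B}.
\]
Summing over the $w_c$ coordinate shows that $I_c$ is an isometry and that
$\|G_c\|=1$. The colour $c$ can be bright only on $o_c+\B-\B$, where the weight is
one. So \eqref{eq:meet} gives (ii) for formal times.

Let $m=\ell_{e,c}\ell_{e,c'}$ and
$f=|\B|^{-1/2}\sum_x(v_{e,c})_x\overline{\psi_x}$. Then
\[
G_c^{[m]}=f\,\mathbf 1_{m+\B},\qquad I_cv_{e,c}=f\,\mathbf 1_{o_c+\B},\qquad
|f|^2\le d/|\B| .
\]
The coordinates of $m-o_c$ have $\ell^1$ norm at most $K+1$. So the symmetric
difference of the two boxes has at most $2(K+1)|\B|/L$ points, and (iii) follows.

\emph{Integer times.} Let $Y$ consist of the points $o_c+m$, over all $c$, where $m$
has weight zero and coordinates at most $2L$ in absolute value. It contains the
formal times, the sets $o_c+\B-\B$, and the translated boxes just compared. Put
$Q=|Y|^2\le K^2(4L+1)^{4b}$.

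Assign to each monomial an independent uniform integer in $\{1,\dots,Q\}$. Add
$e(K+1)^2Q$ to the value of the monomial $yy'$ of block $e$, and extend additively
to polynomials. A given nonzero polynomial is sent to $0$ with probability at most
$1/Q$. So some assignment is injective on $Y$, and hence on each $\B$. Pushing the
sequences forward to $\Z$ then preserves orthonormality, (ii) and (iii).

The formal times of block $e$ are sent into
$\big(e(K+1)^2Q,\,(e+1)(K+1)^2Q\big]$, which gives the ordering. There are at most
$bK$ blocks, so all values used are at most $Q\cdot\mathrm{poly}(b,K,L)$ in
absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\eta=\eps/(CK^5d)$. Take $q,h,R$ from Corollary~\ref{cor:coll} and the schedule
from Lemma~\ref{lem:vernier}. The letter $A$ denotes a quantity bounded by a power
of $1/\eta$. We choose three further parameters, $\tau$, $\Omega$ and $1/\zeta'$, in
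that order. Each will be polynomial in $M/\eta$.

\paragraph{Step 1: separate channels and disjoint time bins.}
Consider first an auxiliary model in which each colour has its own copy of
$L^2(\R)$, at most one photon, and its own profile $g^c$. The interaction is
\begin{equation}\label{eq:aux}
V_0(t)=\lambda\sum_{c<c'}P^c_tP^{c'}_t,\qquad P_t^c=\proj{g^c_t}.
\end{equation}
The proof of Lemma~\ref{lem:stab}(a) applies to this model as well.

Let $\tau\ge R$. Let $h^\circ,q^\circ$ be the normalized restrictions of $h,q$ to
the interval $[-\tau,\tau]$ in the time domain. The derivative bounds give
$\|h-h^\circ\|+\|q-q^\circ\|\le A\tau^{-3}$. Write
\[
f\star G=\sum_jG_j\,f_{6\tau j}.
\]
For $f$ with time support in $[-3\tau,3\tau]$, the map $f\otimes G\mapsto f\star G$
is an isometry. Take $g^c=h^\circ\star G_c$, and encode $v\in\C^d$ as
$q^\circ\star I_cv$.

Write $t=6\tau j+r$ with $|r|\le3\tau$, so that $g^c_t=h^\circ_r\star G_c^{[j]}$. If
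$|r|>2\tau$, its time support misses those of the code pulses. If $|r|\le2\tau$,
then
\[
\langle g^c_t,\,q^\circ\star I_cv\rangle
=\langle h^\circ_r,q^\circ\rangle\,\langle G_c^{[j]},I_cv\rangle .
\]
By Lemma~\ref{lem:vernier}(ii), $V_0(t)$ therefore annihilates the code space
outside the disjoint windows $|t-6\tau t_{cc'}|\le2\tau$. Between windows the
propagator fixes every code vector.

In the window of a pair $\{c,c'\}$ no third colour is bright, because the collision
times are distinct. Starting from a code vector, only the term
$\lambda P^c_tP^{c'}_t$ ever acts. If both colours are occupied, the propagator
across the window is
\[
U^\circ\otimes\Pi+1\otimes(1-\Pi).
\]
Here $U^\circ$ is the two-photon propagator of the profile $h^\circ$ over
$[-2\tau,2\tau]$, and $\Pi$ projects onto
$G_c^{[t_{cc'}]}\otimes G_{c'}^{[t_{cc'}]}$. Corollary~\ref{cor:coll} and
Lemma~\ref{lem:stab}(a) give
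\[
\|(U^\circ-e^{i\phi})\,q^\circ\otimes q^\circ\|\le\eta+A\tau^{-2}.
\]
By Lemma~\ref{lem:vernier}(iii), $\Pi$ is within $2\eta$ of the projector onto
$I_cv_{e,c}\otimes I_{c'}v_{e,c'}$. So the window applies the prescribed gate with
error $O(\eta+A\tau^{-2})$.

The prescribed gates preserve the code space, and the windows come in the right
order. The errors therefore add. With $T=18M\tau$, the propagator over $[-T,T]$
applies the circuit with error $O\big(K^2(\eta+A\tau^{-2})\big)$.

\paragraph{Step 2: finite bandwidth.}
Replace $g^c$ by the normalization of $h\star G_c$. Replace the encoding by the
isometry in the polar decomposition of $v\mapsto q\star I_cv$. Since
$\|f\star G\|\le\|f\|\,\|G\|_1$, each replacement is a change of size
$O(A\sqrt M\tau^{-3})$. By Lemma~\ref{lem:stab}(a), the error grows by
$O(K^2AM^{3/2}\tau^{-2})$.

Let $p$ be a new code pulse of colour $c$, and let $|t|>T$. Then
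$\langle g^c_t,p\rangle$ is a combination of overlaps $\langle h_{t'},q\rangle$ with
$|t'|\ge|t|/3$, and its coefficients have $\ell^1$ norm $O(M)$. Each overlap is at
most $A/t^2$, so $\Theta_T(g^c,p)\le A\tau^{-3}$.

Choose $\tau$ so that the total error is $O(K^2\eta)$ and all these tails are at
most $\eta$. Profiles and pulses are now supported in $|\omega|\le A$. They and
their first derivatives are polynomially bounded in $M/\eta$.

\paragraph{Step 3: one Kerr mode.}
Put $n_c=c+2Kc^2$. The sum $n_c+n_{c'}$ determines $c+c'$ and $c^2+c'^2$, and hence
the unordered pair. For $\Omega>2A$ define
\[
g(\omega)=K^{-1/2}\sum_cg^c(\omega-\Omega n_c),\qquad \chi=\lambda K^2/2,
\]
and shift the pulses of colour $c$ by $\Omega n_c$. The bands are disjoint. Let
$a_c(t)$ annihilate the shifted copy of $g^c_t$. Then \eqref{eq:V} becomes
\[
V(t)=\frac\lambda4\sum_{c_1,\dots,c_4}
e^{i\Omega(n_{c_1}+n_{c_2}-n_{c_3}-n_{c_4})t}\,
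a_{c_1}^\dagger(t)a_{c_2}^\dagger(t)a_{c_3}(t)a_{c_4}(t)
=\sum_{k\in\Z}e^{ik\Omega t}V_k(t).
\]
The terms with $k=0$ have $\{c_1,c_2\}=\{c_3,c_4\}$. They conserve the photon number
of each band. With at most one photon per band, their sum is \eqref{eq:aux}.

On at most $K$ photons, $\sum_k(\|V_k(t)\|+\|\dot V_k(t)\|)$ is bounded by a
polynomial $A'\ge1$ in $K$ and $A$, uniformly in $t$ and $\Omega$. Let $U_0$ be the
propagator of $V_0$. Duhamel's formula reads
\[
U(T,-T)-U_0(T,-T)
=-i\sum_{k\ne0}\int_{-T}^Te^{ik\Omega t}\,U(T,t)V_k(t)U_0(t,-T)\,dt .
\]
One integration by parts bounds this by $O\big(A'^2(1+T)/\Omega\big)$. Choose
$\Omega$ to make it at most $\eta$. The tails still satisfy
$\Theta_T(g,p)\le\eta$.

\paragraph{Step 4: the chain.}
The profile $g$ satisfies the assumptions of Lemma~\ref{lem:chain} with bounds
polynomial in $M/\eta$. Replace it by a chain profile within $\zeta'$. For
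polynomially small $\zeta'$, Lemma~\ref{lem:stab}(a) and (c) show that the error
over $[-T,T]$ remains $O(K^2\eta)$ and that each tail remains $O(\eta)$.

There are $Kd$ pulses and at most $K$ photons, and $\chi\le K^2$. By
Lemma~\ref{lem:stab}(b), the error for all $t,t'\ge T$ is $O(K^5d\,\eta)$, which is
at most $\eps$. The cost is polynomial in $M/\eta$. Rescaling frequency gives any
desired $\chi>0$ at the same cost. \qed

\section{From collisions to computational capabilities}\label{sec:cap}

All chains in this section satisfy Hypotheses~\ref{H1} and~\ref{H2}, and $\chi>0$ is
arbitrary.

\subsection{The Kerr unitary on a travelling pulse}

\begin{theorem}[Multiphoton Kerr gate]\label{thm:kerr}
For every $n\ge1$ and $\eps$ there are a pulse $p$ and a chain that implements
\[
\exp\big(i\phi\,\hat n_p(\hat n_p-1)/2\big)
\]
on all states of at most $n$ photons in $p$, with error $\eps$ and cost at most
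$(n/\eps)^C$.
\end{theorem}

\begin{proof}
Take $K=\lceil8n^2/\eps^2\rceil$, $d=1$, and one block whose two sides contain all
colours. Apply Theorem~\ref{thm:main} with error $\eps/2$. Let $p^c$ be the pulse of
colour $c$, and put $p=K^{-1/2}\sum_cp^c$.

Consider $m\le n$ photons in $p$. The component in which their colours are distinct
has squared norm $\prod_{j<m}(1-j/K)\ge1-n^2/2K$. It lies in the code space, and the
circuit multiplies it by $e^{i\phi m(m-1)/2}$. The remaining component contributes
at most $2n/\sqrt{2K}\le\eps/2$ to the error. The errors for different $m$ are
orthogonal.
\end{proof}

Truncating the photon number extends the theorem to coherent states. For $\phi=\pi$,
a static chain thus turns a suitably shaped laser pulse into an arbitrarily good
travelling Yurke--Stoler cat state~\cite{yurke}.

\subsection{Quantum circuits}

We use the gates CNOT, Hadamard and $\operatorname{diag}(1,e^{i\pi/4})$. The size of
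a circuit counts its gates and its qubits.

\begin{theorem}[Universality]\label{thm:circuit}
Let $W$ be a circuit of size $m$. Encode each qubit in one photon with two pulse
shapes, and add $O(m)$ helper photons in a fixed product state $\Xi$. For every
$\eps$ there are pulses and a chain that implements
$\Psi\otimes\Xi\mapsto W\Psi\otimes\Xi$ with error $\eps$ and cost at most
$(m/\eps)^C$.
\end{theorem}

\begin{proof}
Take $\phi=\pi$ and $d=2$. For an angle $\alpha$ let
$v_\alpha=\cos\alpha\ket0+\sin\alpha\ket1$. These vectors are flat in the basis
$(\ket0\pm i\ket1)/\sqrt2$. So collisions provide the real gates
\[
R(\alpha,\beta)=1-2\proj{v_\alpha}\otimes\proj{v_\beta}.
\]
CNOT is $R(\frac\pi2,\frac{3\pi}4)$. With a helper $\ket0$ in the first slot,
$R(0,\frac{5\pi}8)$ applies a Hadamard gate. The product
$R(\frac\pi2,\frac\pi8)R(\frac\pi2,0)$ is a controlled rotation by $\pi/4$. With the
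helper $\ket y=(\ket0-i\ket1)/\sqrt2$ as target, it applies
$\operatorname{diag}(1,e^{i\pi/4})$ to the control. Both helpers are unchanged.

It remains to avoid repeated pairs and to bound the degree. On four qubits, the
CNOTs
\[
1\to2,\quad1\to3,\quad2\to4,\quad4\to1,\quad3\to4,\quad2\to3,
\]
in this order, send $\ket{x,0,0,0}$ to $\ket{0,x,0,0}$. This \emph{move} uses each
pair once and each qubit three times. After each $R$ gate of the circuit, move each
of its two qubits twice, always using fresh photons in $\ket0$. At the end, move
every displaced qubit back to its original photon, again with fresh photons in
positions $3$ and $4$.

Because of the double moves, the last carrier of a qubit has not met the original
photon before. Each carrier takes part in at most one gate of the circuit. So no
pair collides twice, and each photon collides at most $3+1+3=7$ times. All fresh
photons end in $\ket0$. Apply Theorem~\ref{thm:main} with one block per collision
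and $b\le7$.
\end{proof}

\subsection{A reservoir with coherent input and linear readout}

A reservoir computer is driven by a classical signal and read through a few moments.
The next result uses a displacement that is affine in the input, and one first
moment. For $\chi=0$ this moment would be affine in the input.

\begin{theorem}[Laser-driven reservoir]\label{thm:laser}
Let a circuit of size $m$ act on $\ket u\ket{0\cdots0}$, where $u\in\{0,1\}^n$. Let
$P(u)$ be the probability that its first qubit ends in $\ket1$. For every $\eps$
there are a chain and a time $T$ of cost $\exp\big(O(\log^2(m/\eps))\big)$, wave
packets $\beta_0,\dots,\beta_n$, and a pulse $p$ with the following property. For
every $u$, if the input is the coherent state with amplitude
$\beta_0+\sum_iu_i\beta_i$, then after time $T$ the quadrature
$\hat x=(a(p)+a^\dagger(p))/\sqrt2$ satisfies
\[
\big|\langle\hat x\rangle-(1-2P(u))\big|\le\eps .
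\]
The mean photon number is $O(m\log(m/\eps))$.
\end{theorem}

\begin{proof}
Start from the real collision circuit of Theorem~\ref{thm:circuit}, and initialize
the helper $\ket y$ in $\ket0=(\ket y+\ket{\bar y})/\sqrt2$ instead. The orthogonal
branch $\ket{\bar y}$ runs the complex conjugate circuit, so $P(u)$ is unchanged.
Start the input qubits in $\ket0$ too. For each $i$ add a \emph{key} photon in
$\ket0$, present exactly when $u_i=1$, which flips input qubit $i$ through
$R(0,\frac{3\pi}4)$ before the computation.

\emph{Groups.} Replace each of these $O(m)$ photons by a group of $2^k$ colours. The
internal space consists of a data qubit and $k$ flag qubits. Products of vectors
$v_\alpha$ are flat in the product basis. Give each colour a coherent state of mean
photon number $\nu2^{-k}$, where $\nu\ge1$, in the internal state
$\ket0\ket{0\cdots0}$. Multiply the amplitudes of key group $i$ by $u_i$. Call a
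photon \emph{active} if all its flags are $0$.

\emph{Selecting one photon.} Regard the colours of a group as the leaves of a binary
tree. For $j=1,\dots,k$ and each node of height $j$, add a block whose sides are the
two subtrees of that node. The left side has the vector $\ket0\ket{0\cdots0}$. The
right side has the same vector with flag $j$ replaced by $v_{3\pi/4}$.

An active photon on the left raises flag $j$ of an active photon on the right.
Photons with an earlier flag raised are unaffected. Suppose that no colour holds two
photons. By induction, after level $j$ every occupied subtree of height $j$ has
exactly one active photon. Two colours of a group collide only at their lowest
common ancestor.

\emph{Computing and reading out.} After the selection, replace each gate
$R(\alpha,\beta)$ by a block between the two groups, with vectors
$v_\alpha\otimes\ket{0\cdots0}$ and $v_\beta\otimes\ket{0\cdots0}$. It acts only on
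active photons. Add a probe group of $2^k$ colours, with no selection. Let $p$ be
the uniform superposition of its pulses $\ket0\ket{0\cdots0}$, and give $p$ the
coherent amplitude $1/\sqrt2$. A last block joins the output group, with vector
$\ket1\ket{0\cdots0}$, to the probe, with vector $\ket0\ket{0\cdots0}$. It reverses
the probe amplitude exactly when the output qubit is $1$.

\emph{Errors.} Let $W'$ be this collision circuit, extended to several photons per
colour by applying each gate to every pair of photons of its two colours. Let $\Psi$
be the input state. Both $W'$ and $\hat x$ conserve the photon numbers of all
colours outside the probe, so we may condition on those numbers. The conditional
mean of $\hat x$ in $W'\Psi$ always lies in $[-1,1]$. It equals $1-2P(u)$ unless an
illuminated group is empty or a colour holds several photons. These events have
total probability $O\big(m(e^{-\nu}+\nu^22^{-k})\big)$.

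Apply Theorem~\ref{thm:main} with error $\eps'$. The part of $\Psi$ outside the code
space has squared norm $O(m\nu^22^{-k})$. So the true state is within
$\Delta=\eps'+O(\nu\sqrt{m2^{-k}})$ of $W'\Psi$. Both states have mean photon number
$O(m\nu)$, and $\hat x^2\le2\hat n_p+1$. Their means of $\hat x$ therefore differ by
$O(\Delta\sqrt{m\nu})$.

Take $\nu=C\log(m/\eps)$, and take $2^k$ and $1/\eps'$ to be sufficiently large
polynomials in $m/\eps$. Then $K$ and $d$ are polynomial in $m/\eps$, and
$b\le k+9$. This gives the stated cost.
\end{proof}

\begin{corollary}[Classical emulation]
Suppose that for every such reservoir the map $u\mapsto\langle\hat x\rangle$ can be
approximated within $1/10$ by a Boolean circuit of size polynomial in $n$, the cost
and the mean photon number. Then every language in BQP has Boolean circuits of size
$n^{O(\log n)}$.
\end{corollary}

\begin{proof}
Take $\eps=1/10$. For a BQP circuit, $m=\mathrm{poly}(n)$ and $|1-2P(u)|\ge1/3$. The
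sign of the approximation decides the language.
\end{proof}

\section{Helper photons are necessary: a scoping result}\label{sec:limit}

A collision circuit lets each pair of photons interact only once. Some restriction
of this kind is unavoidable: no static feedback gives an isolated pair every
two-qubit gate.

\begin{proposition}\label{prop:no}
Encode two qubits in two photons, with orthonormal pulses $p_0,p_1$ in one frequency
band and $p'_0,p'_1$ in a disjoint band. Let $W\Phi_k=i^k\Phi_k$ for $k=0,1,2,3$,
where
\[
\Phi_0,\Phi_1=\frac{\ket{01}\mp\ket{10}}{\sqrt2},\qquad
\Phi_2,\Phi_3=\frac{\ket{00}\mp\ket{11}}{\sqrt2}.
\]
Under Hypotheses~\ref{H1} and~\ref{H2}, and with no other photons present, no
network implements $W$ with error $1/9$.
\end{proposition}

\begin{proof}
View the $\Phi_k$ as functions of $(\omega_1,\omega_2)$. The bands are disjoint, so
at each point the four basis amplitudes form a product vector. Hence
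$\Phi_0^2=\Phi_1^2+\Phi_2^2-\Phi_3^2$ pointwise. Thus $|\Phi_0|^2$ is at least the
largest of $|\Phi_1|^2,|\Phi_2|^2,|\Phi_3|^2$ minus the other two. It follows that
\[
\sum_{k=1}^3|\Phi_k|^2-|\Phi_0|^2\le2\sum_{1\le j<k\le3}|\Phi_j\Phi_k| .
\]
Integration gives $\sum_{1\le j<k\le3}\int|\Phi_j\Phi_k|\ge1$.

Now suppose that $\|(S-i^k)\Phi_k\|\le\eps$ for $k=1,2,3$. With $s$ as in
\eqref{eq:s}, the sets $\mathcal A_k=\{E:|s(E)-i^k|<1/\sqrt2\}$ are disjoint. On
$\mathcal K^\perp$ we have $S=1$, and $|1-i^k|\ge\sqrt2$. So the part of $\Phi_k$
with $E\notin\mathcal A_k$ has norm at most $\sqrt2\,\eps$. By Cauchy--Schwarz,
$\int|\Phi_j\Phi_k|\le2\sqrt2\,\eps$. Therefore $\eps\ge1/(6\sqrt2)>1/9$.
\end{proof}

\section{Discussion}

The proposal of~\cite{soh} was that passes through one Kerr mode can replace
parallel linear modes. In the lossless model they can replace ideal nonlinear gates.
The multimode obstruction to a Kerr gate depends on the linear environment of the
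nonlinearity, and a suitable static environment removes it for suitable pulses. One
Kerr mode then suffices for any number of gates, given helper photons. Internal loss
plays no part in this mechanism, since the passes are distinguished by timing and
colour.

\paragraph{Scope.}
The gates act on designed pulses and are defined up to linear dispersion. They do
not give a constant conditional phase for all wave packets, so there is no conflict
with~\cite{xu}. Hypothesis~\ref{H2} excludes the noisy, delayed material response
of~\cite{shapiro}. Both the network and the pulses depend on the circuit, so
Theorem~\ref{thm:laser} concerns designed reservoirs and says nothing about typical
ones. Photons are stored for many multiples of $1/\chi$, and a real device would
need a correspondingly large Kerr-to-loss ratio. We have not optimized the exponents
or the constant in Theorem~\ref{thm:two}(c).

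\paragraph{Open questions.}
(i) Is the order $\log^2(1/\eps)$ in Theorem~\ref{thm:two}(b) optimal? (ii) Can the
cost in Theorem~\ref{thm:laser} be made polynomial? (iii) What is the smallest gate
error attainable by static feedback at a given Kerr-to-loss ratio?

\appendix
\section{A finite network for the gamma profile}\label{app}

\paragraph{Rational approximation.}
Let $f(z)=\Gamma(\sigma/2)^{-1/2}z^{\sigma/4-1/2}e^{-z/2}$. For real $\omega\ne0$,
Cauchy's formula on the boundary of the sector $|\arg z|<\pi/4$ gives
\[
\gamma_1(\omega)=\frac1{2\pi i}\int\frac{f(z)\,dz}{z-\omega}.
\]
Parametrize the two rays by $z=e^{x\pm i\pi/4}$. Each integrand $zf(z)/(z-\omega)$
is an $L^2(d\omega)$-valued analytic function of $x$ on
$|\operatorname{Im}x|\le\pi/8$. Since
$\|(z-\omega)^{-1}\|_2^2=\pi/|\operatorname{Im}z|$, its norm there is
$O(|z|^{\sigma/4}e^{-|z|/6})$.

Suppose a function is analytic in a strip of half-width $a$, decays at its ends, and
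has $L^1$ norm at most $B$ on each horizontal line. Then the trapezoidal rule with
step $\Delta$ has error at most $2B/(e^{2\pi a/\Delta}-1)$
\cite[Theorem~5.1]{trefethen}. Pairing with unit vectors extends this to
$L^2$-valued functions. Take $1/\Delta=C\log(1/\zeta)$, and keep the nodes with
$|x|\le C\log(1/\zeta)$. After normalization we obtain a strictly proper rational
function $g$ with $\|g-\gamma_1\|\le\zeta$. It has $N=O(\log^2(1/\zeta))$ poles,
none of them real.

\paragraph{Realization.}
Reflect the poles of $g$ into one half-plane, and call them $z_1,\dots,z_N$. This
does not change $|g|$ on the real line. Cascade $N$ one-sided linear cavities with
frequencies $\operatorname{Re}z_k$ and linewidths $2|\operatorname{Im}z_k|$. Up to
constant phases, their modes are the orthonormal functions
\[
\frac{\sqrt{|\operatorname{Im}z_k|/\pi}}{\omega-z_k}\prod_{j<k}
\frac{\omega-\bar z_j}{\omega-z_j},\qquad k=1,\dots,N .
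\]
These span the strictly proper rational functions with denominator
$\prod_k(\omega-z_k)$. A unitary change of basis among the $N$ modes therefore gives
an $N$-resonator network in which one mode has density of states $|g|^2$. Put the
Kerr term on that mode.

\end{document}
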